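\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bPi}{\bm{\Pi}}\newcommand{\bSig}{\bm{\Sigma}}\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bze}{\bm{\zeta}}\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\hC}{\widehat{\bC}}\newcommand{\hP}{\widehat{\bP}}\newcommand{\hM}{\widehat{\bM}}
\newcommand{\tp}{^{\top}}\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
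\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\FS}{FS}

\newtheorem{theorem}{Theorem}
\newtheorem{propose}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{Near-Oracle Sparse Multi-Response Regression in Polynomial Time for Arbitrary Designs and Randomly Perturbed Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for sparse multi-response regression owe their fast rates to restricted eigenvalue conditions on the design. We show that randomness in the values of the nonzero coefficients can replace all such conditions. In our model the design and the set of $s$ active predictors among $p$ are arbitrary, the noise is Gaussian, and each nonzero row of the coefficient matrix receives an independent Gaussian perturbation of fixed relative size. Bounds on the model parameters are known, and the signal-to-noise ratio is at most polynomial in $p$. With any fixed confidence, a randomized version of forward selection then chooses $sp^{o(1)}$ predictors in polynomial time, and its prediction error is within a factor $p^{o(1)}$ of the oracle rate. This holds even for one response, where such a guarantee is known to be computationally hard for worst-case coefficients. The factor becomes polylogarithmic if the perturbation of each row has effective rank at least a constant times $\log^2p$. For a coefficient matrix of rank $r$ with strong factors, the mean squared prediction error is of order $r/n$ once the numbers $n$ of observations and $q$ of responses exceed $sp^{o(1)}$.
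\end{abstract}

\textit{Running title}: RAFT

\textit{Key words}: Reduced-rank regression; Scalability; Restricted eigenvalue; Smoothed analysis; Forward selection; Multiplicative weights

\section{Introduction}

In genetic association studies and in network inference, many responses are regressed on many predictors, of which few are expected to matter. The predictors are often nearly collinear: neighboring markers are inherited together, and social media accounts repeat one another. Collinearity is no statistical obstacle to prediction, since an exhaustive search over sparse models attains the oracle rate up to a logarithm for every design \citep{bsw}. The obstacle is the cost of that search.

\citet{seed} sought a sparse reduced-rank method that is scalable, predicts at the optimal rate, and does not need a positive definite Gram matrix. Their procedure SEED is built on a sparse generalized eigenvalue problem. For $n$ observations, $p$ predictors, $q$ responses and rank $r$, they state a mean squared prediction error of order $r\log(pq)/n$. The statement assumes that the sparse eigenvalue problem is solved, that the singular values are separated, and that the design satisfies a restricted isometry condition. Conditions of the last kind also underlie the fast rates of the lasso \citep{brt}, the group lasso \citep{lpvt}, and other reduced-rank methods \citep{mms,cdxz}. Without them the general guarantee for the lasso is the slow rate, which exceeds the oracle rate by a factor proportional to the signal-to-noise ratio.

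For worst-case coefficients, such conditions cannot be dropped. \citet{zwj} and \citet{lmw} show, under complexity assumptions, that efficient sparse estimators must pay for poor conditioning. \citet{fkt} show that unless NP has randomized quasi-polynomial algorithms, no polynomial-time method fits every $s$-sparse signal well with $s2^{(\log p)^{1-\epsilon}}$ predictors, for any fixed $\epsilon>0$.

Several ways around this barrier are known. \citet{kkmr21,kkmr23} treat ill-conditioned designs with graphical or spectral structure. \citet{cms} allow an arbitrary design when the set of active predictors is drawn uniformly at random, and theirs is the result closest to ours. Subspace methods need little of the design in the noiseless case, provided that the rank of the coefficient matrix equals the number of active predictors \citep{de,lbj}. Random coefficient values have been studied under incoherence-type conditions \citep{grsv,er}. Finally, \citet{bkm} observed that if the coefficients have a density, every active predictor almost surely has a nonzero partial correlation with the response, whichever other predictors are adjusted for. Their algorithm can take time exponential in $s$, and its analysis assumes a uniform lower bound on these partial correlations.

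We leave both the design and the active set arbitrary, and perturb only the values of the nonzero coefficients. This is a smoothed analysis in the sense of \citet{st}, and it includes Gaussian random effects models. Our procedure is called reweighted annealed forward selection (RAFT).

We make three contributions. They are summarized here for Gaussian noise, a polynomially bounded signal-to-noise ratio, and fixed relative perturbation size and confidence level. First, RAFT attains the oracle rate and the true model size up to a factor
\[
\exp\{O((\log p)^{2/3}(\log\log p)^{1/3})\}.
\]
To our knowledge, no polynomial-time guarantee of this kind was known for arbitrary designs and active sets, even for $q=1$. The factor lies in the range excluded by \citet{fkt}, so the worst-case hardness does not survive a perturbation of the coefficients. Second, the factor is polylogarithmic when each row is perturbed in about $\log^2p$ directions. The rank may thus be far below $s$. Third, under the factor strength assumption of \citet{seed}, and for $n,q\ge sp^{o(1)}$, a reduced-rank version of RAFT has error $O(r/n)$. It needs no condition on the design and no separation between singular values.

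Section~\ref{sec:method} describes the model and the method, and Section~\ref{sec:imp} gives the tuning and the cost. Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} shows that the perturbation does not rescue the lasso, and Section~\ref{sec:dis} discusses limitations. The proofs are in the Appendix.

\section{Reweighted annealed forward selection (RAFT)}\label{sec:method}

\subsection{Data model and problem formulation}

We observe
\begin{equation}\label{eq:model}
\bY=\bX\bC^*+\bE .
\end{equation}
The design $\bX\in\R^{n\times p}$ is any fixed matrix, with columns $\bX_1,\dots,\bX_p$ and $p\ge2$. The rows of $\bE\in\R^{n\times q}$ are independent $N(\mathbf 0,\bSig)$ vectors. The rows $\bc_1,\dots,\bc_p\in\R^q$ of $\bC^*$ vanish outside a fixed unknown set $S$ with $|S|\le s$. The rows in $S$ are random and independent of $\bE$. We seek an estimate $\hC$ with few nonzero rows and small prediction error
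\[
\mathcal L(\hC)=\frac1{nq}\|\bX(\hC-\bC^*)\|_F^2 .
\]
If $\bSig=\gamma^2\bI$ and there are $s$ linearly independent active columns, least squares on $S$ has expected error $\gamma^2s/n$. We call this the oracle rate.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for absolute constants that may change from line to line. For $T\subset\{1,\dots,p\}$, let $\bPi_T$ be the orthogonal projection onto the span of $\{\bX_j:j\in T\}$, and put
\[
\bQ_T=\bI-\bPi_T,\qquad \be_j(T)=\bQ_T\bX_j/\|\bQ_T\bX_j\|,
\]
with $\be_j(T)=\mathbf 0$ if $\bQ_T\bX_j=\mathbf 0$. The \emph{score} of predictor $j$ for a response vector or matrix $\bZ$ is $\|\bZ\tp\be_j(T)\|$. Its square is the decrease in the residual sum of squares when $j$ is added to $T$. We denote by $\FS(T,\bZ,k)$ the set obtained from $T$ by $k$ steps of forward selection. Each step adds a predictor of largest score, or does nothing if all scores vanish.

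\subsection{Description of RAFT}

Forward selection can overlook an active predictor because the other active predictors cancel its score. With random coefficients, cancellation is unlikely for a fixed $T$. Two difficulties remain. Many inactive predictors may have equally large scores, and a set $T$ chosen from the data may create cancellation.

The first difficulty is met by adding predictors at random. Whatever the design, this makes most scores small.

\begin{propose}\label{prop:sample}
Fix a set $T$, a vector $\by\in\R^n$, an integer $D\ge1$ and a distribution $\mu$ on $\{1,\dots,p\}$. Draw $d$ uniformly from $\{0,\dots,D-1\}$, and form $T'$ by adding to $T$ the results of $d$ independent draws from $\mu$. Then
\[
\E\sum_{j=1}^p\mu_j\{\by\tp\be_j(T')\}^2\le\frac1D\max_{|J|\le D}\|(\bPi_{T\cup J}-\bPi_T)\by\|^2 .
\]
\end{propose}

We flag the predictors whose scores remain large and increase their sampling weights. The total weight grows slowly, so no predictor can be flagged many times. The second difficulty is met by adding artificial noise to the response, which limits what $T$ reveals about each coefficient. An active predictor that stays far from the selected span is then flagged repeatedly. Since this cannot happen, the active predictors must approach the selected span as the artificial noise is lowered.

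\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1 (RAFT).} The inputs are the data, probe vectors $\bw_1,\dots,\bw_N\in\R^q$, noise levels $\rho_1\ge\dots\ge\rho_N$, integers $k,D$ and numbers $K,R,\theta$. Start with $T=\emptyset$ and weights $\pi_1=\dots=\pi_p=1$. In round $t=1,\dots,N$, draw fresh independent $\bze_t,\bze_t'\sim N(\mathbf 0,\bI_n)$ and proceed as follows.
\begin{enumerate}
\item \emph{Select.} Set $T\gets\FS(T,\bz_t,k)$, where $\bz_t=\bY\bw_t+\rho_t\bze_t$.
\item \emph{Sample.} Enlarge $T$ as in Proposition~\ref{prop:sample}, with $\mu_j$ proportional to $\pi_j$.
\item \emph{Flag.} Let $\bz_t'=\bY\bw_t+(\rho_t/K)\bze_t'$. Flag every $j$ with $|\be_j(T)\tp\bz_t'|>\theta\rho_t/K$, and set $\pi_j\gets R\pi_j$ for each of them.
\end{enumerate}
After the last round set $T\gets\FS(T,\bY,k)$, and return a least squares fit $\hC$ of $\bY$ on the predictors in $T$.
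\end{minipage}}
\medskip

Each ingredient has a precedent. Sampling and reweighting the violators is the scheme of \citet{clarkson} for linear programming. Conditioning on a random number of variables to reduce correlations appears in \citet{rt}. Adding noise so that data can be reused is basic to adaptive data analysis \citep{dwork}, although here the noise protects the randomness of the coefficients.

\section{Scalable implementation of RAFT}\label{sec:imp}

\subsection{Basic implementation}

The tuning uses $s$, a failure probability $\delta\in(0,1/4]$, and the quantities $\eta,\gamma,A$ of Section~\ref{sec:cond}, which bound the perturbation size, the noise level and the signal-to-noise ratio. Put
\[
\ell=\log(pA/\delta),\qquad G=\ell^{2/3}(\log\ell)^{1/3}.
\]
Since $A\ge2$, we have $1\le\log\ell\le G\le\ell$. Let $\nu\ge\gamma$ satisfy $\nu^2\ge\tr\bSig$. Unless stated otherwise, $\nu=\gamma\sqrt q$. With a sufficiently large absolute constant $c_0$, we always take
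\begin{equation}\label{eq:par}
\theta^2=8\log(4NR),\quad m=\frac{2\ell}{\log R},\quad D=\lceil c_0K^2NR\ell^2\rceil k,\quad \rho_*=c_0KN\sqrt R\,\ell\,\nu .
\end{equation}
The number $m$ will bound how often a predictor is flagged. The other parameters follow one of two schedules.

\paragraph{Schedule I (one probe).} All $\bw_t$ equal one vector $\bw\sim N(\mathbf 0,\bI_q)$, and
\[
R=e^G,\quad K=e^{G^2/\ell},\quad N=1+\Big\lceil\frac{\ell}{\log K}\Big\rceil,\quad \rho_t=\rho_*K^{N-t},\quad k=\Big\lceil\frac{56K^m(3\theta)^{N+1}\ell s}{\eta\delta}\Big\rceil .
\]

\paragraph{Schedule II (fresh probes).} The $\bw_t$ are independent $N(\mathbf 0,\bI_q)$ vectors. There are $\lceil2\ell\rceil$ phases of $n_0=\lceil32\ell\rceil$ rounds each, so $N=n_0\lceil2\ell\rceil$. In phase $i$ the noise level is $\rho_t=\rho_*2^{\lceil2\ell\rceil-i}$. We take $R=e$, $K=5\theta$ and $k=\lceil4s/\eta\rceil$.

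\paragraph{Reduced-rank version.} This version also uses the rank $r$ and the constant $c_\gamma$ of Condition~\ref{c:factor}. Let $\hP$ project onto the $r$ leading right singular vectors of $\bY$, and put
\[
\alpha=8c_\gamma(n^{-1}+q^{-1})^{1/2},\qquad \epsilon=\min\{1,4\alpha\sqrt{Nr}/\delta\},\qquad \hM=\hP+\epsilon(\bI-\hP).
\]
Run the $N$ rounds with probes $\hM\bw_t$ and with $\nu^2=\gamma^2(r+q\epsilon^2)$. Then set $T\gets\FS(T,\bY\hP,k)$, and return $\hC$ supported on the rows in $T$ such that $\bX\hC$ is a best rank-$r$ approximation of $\bPi_T\bY$. This last step is the generalized eigenvalue problem of SEED on the selected predictors, where no sparsity constraint is needed.

\subsection{Scalability}

Since $s\le k\le D$, we always have $|T|\le3ND$ and $|T\cup S|\le4ND$. If $3ND>\min(n,p)$, we skip the rounds and let $T$ index a basis of the column space of $\bX$. Otherwise we maintain $\bQ_T\bX$ by Gram--Schmidt updates. Adding a predictor, or computing all scores for a vector, then takes $O(np)$ operations. The final selection forms $\bY\tp\bQ_T\bX$ once and updates it by rank-one corrections. The total is
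\[
O\big(np\{q+\min(n,p,ND)\}\big)
\]
arithmetic operations on real numbers, plus two singular value decompositions for the reduced-rank version.

\section{Theoretical properties of RAFT}\label{sec:theory}

\subsection{Technical conditions}\label{sec:cond}

For $j\in S$, let $h_j=(\E\|\bc_j\|^2)^{1/2}$.

\begin{condition}[Perturbed coefficients]\label{c:smooth}
The rows $\bc_j\sim N(\bar\bc_j,\bPsi_j)$, $j\in S$, are independent, and $\tr\bPsi_j\ge\eta^2h_j^2>0$ for some $\eta\in(0,1]$.
\end{condition}

\begin{condition}[Noise level and signal-to-noise ratio]\label{c:snr}
For some $\gamma>0$ and $A\ge2$, we have $\|\bSig\|\le\gamma^2$ and $h_j\|\bX_j\|\le A\gamma$ for all $j\in S$.
\end{condition}

\begin{condition}[Effective rank]\label{c:rank}
For a sufficiently large absolute constant $C_0$, we have $\tr\bPsi_j\ge C_0\ell^2\|\bPsi_j\|$ for all $j\in S$.
\end{condition}

\begin{condition}[Strong factors]\label{c:factor}
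The rows of $\bC^*$ lie almost surely in a fixed unknown subspace of dimension $r$. For some $c_\gamma\ge1$, the $r$th singular value of $\bX\bC^*/\sqrt{nq}$ is at least $\gamma/c_\gamma$ with probability at least $1-\delta$.
\end{condition}

In Condition~\ref{c:smooth}, the means and covariances are unknown, may depend on $\bX$ and $S$, and may differ widely in size. The covariances may be singular. For example, take a decomposition $\sum_{i=1}^r\bu_i\bv_i\tp$ with sparse $\bu_i$ and orthogonal $\bv_i$, as in \citet{seed}. Multiply each entry of each $\bu_i$ by an independent $N(1,\eta_0^2)$ variable. The rank bound and the sparsity pattern are preserved, and Condition~\ref{c:smooth} holds with $\eta=\eta_0/(1+\eta_0^2)^{1/2}$.

Condition~\ref{c:snr} bounds the signal from above only, and $A$ enters our results through $\log A$. The main theorem needs only these two conditions. Condition~\ref{c:rank} holds if each row is perturbed isotropically in a subspace of dimension at least $C_0\ell^2$. Condition~\ref{c:factor} corresponds to the comparison between noise level and smallest singular value in Condition~3 of \citet{seed}.

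\subsection{Main results}

All probabilities are over $\bC^*$, $\bE$ and the randomness of the algorithm.

\begin{theorem}[Arbitrary designs]\label{th:main}
Suppose that Conditions~\ref{c:smooth} and~\ref{c:snr} hold, and run RAFT with Schedule I. With probability at least $1-\delta$, the estimate $\hC$ has at most $\Omega s$ nonzero rows and
\begin{equation}\label{eq:main}
\mathcal L(\hC)\le\Omega\,\frac{\gamma^2s}{n},
\end{equation}
where
\[
\Omega=\frac{\exp\{C\ell^{2/3}(\log\ell)^{1/3}\}}{\eta\,\delta}.
\]
The algorithm uses $O(np\{q+\min(n,p,\Omega s)\})$ arithmetic operations.
\end{theorem}

If $A\le p^{O(1)}$ and $\eta,\delta\ge p^{-o(1)}$, then $\Omega=p^{o(1)}$. In particular, the perturbation size and the failure probability may both tend to zero. The corresponding factor in the slow rate of the lasso is of order $A$, up to logarithms.

When the coefficients vary across several responses, each round can use fresh randomness, and the factor improves.

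\begin{theorem}[Polylogarithmic factor]\label{th:poly}
Suppose that Conditions~\ref{c:smooth}--\ref{c:rank} hold, and run RAFT with Schedule II. Then the conclusions of Theorem~\ref{th:main} hold with $\Omega=C\ell^8/\eta$.
\end{theorem}

Neither theorem exploits a low rank. The next one does.

\begin{theorem}[Reduced-rank rate]\label{th:rank}
Take the assumptions, the schedule and the factor $\Omega$ of either theorem above, and put $\Omega'=c_\gamma^2\ell^2\Omega/\delta^2$. Suppose also that Condition~\ref{c:factor} holds, $n\ge\Omega's$ and $\min(n,q)\ge512c_\gamma^2$. With probability at least $1-2\delta$, the reduced-rank version of RAFT returns $\hC$ of rank at most $r$, with at most $\Omega s$ nonzero rows, such that
\[
\mathcal L(\hC)\le C\,\frac{\gamma^2r}{n}\Big(1+\frac{\Omega's}{q}\Big).
\]
\end{theorem}

For $q\ge\Omega's$ the bound is $C\gamma^2r/n$. When $\bSig=\gamma^2\bI$, this is within a constant of the error of least squares on the true latent factors. Thus the rank alone governs the rate, as \citet{seed} proposed, and in the perturbed model it does so for every design that carries strong factors.

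Since $\hC$ is sparse, the bounds extend to new observations from any Gaussian design.

\begin{corollary}[Random designs]\label{cor:random}
Let the rows of $\bX$ be independent $N(\mathbf 0,\bGam)$ vectors, independent of $(\bC^*,\bE)$, with $\bGam$ unknown and possibly singular. Replace $\|\bX_j\|$ by $(2n\Gamma_{jj})^{1/2}$ in Condition~\ref{c:snr}. Under the assumptions of Theorem~\ref{th:main} or~\ref{th:poly}, if $n\ge C\ell\,\Omega s$, then with probability at least $1-2\delta$,
\[
q^{-1}\|\bGam^{1/2}(\hC-\bC^*)\|_F^2\le2\Omega\gamma^2s/n .
\]
\end{corollary}

For one response, the coefficients need be neither Gaussian nor independent.

\begin{corollary}[Bounded densities]\label{cor:density}
Let $q=1$ and $\eta\in(0,1]$. Suppose that there are numbers $h_j>0$ satisfying Condition~\ref{c:snr} such that, for each $j\in S$, we have $|c_j|\le h_j$ and the conditional density of $c_j$ given the other coefficients is at most $1/(\eta h_j)$. Then the conclusions of Theorem~\ref{th:main} hold for Schedule I with the probe $w=1$.
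\end{corollary}

The theorems rest on the following fact. The active predictors need not be selected, but they end up close to the selected span.

\begin{propose}\label{prop:span}
Suppose that Conditions~\ref{c:smooth} and~\ref{c:snr} hold, and also Condition~\ref{c:rank} if Schedule II is used. Let $\nu\ge\gamma$ and $\nu^2\ge\tr\bSig$. With probability at least $1-3\delta/4$, the set $T$ after round $N$ satisfies
\begin{equation}\label{eq:span}
\sum_{j\in S}\|\bc_j\|\,\|\bQ_T\bX_j\|\le C\sqrt\ell\,k\rho_* .
\end{equation}
\end{propose}

\section{An example}\label{sec:ex}

The perturbation does not make the lasso succeed. The following example is in the spirit of those of \citet{dhl}, but it applies to an open set of coefficient values. Let $\mathbf a_1,\dots,\mathbf a_n$ be the standard basis of $\R^n$, where $n\ge3$.

\begin{propose}\label{prop:lasso}
Let $q=1$ and let the noise variance be one. Let $\bX$ have the $2n-2$ unit columns
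\[
\mathbf a_1,\quad\mathbf a_2,\quad\tfrac23(\mathbf a_1+\mathbf a_2)\pm\tfrac13\mathbf a_i\quad(3\le i\le n),
\]
and let $S=\{1,2\}$. If $c_1,c_2\ge4n$, then for every positive penalty every lasso solution satisfies $n\mathcal L(\hC)\ge\min(n,\sum_{i\ge3}E_i^2)$.
\end{propose}

Take $c_1,c_2$ independent $N(8n,n^2)$. Conditions~\ref{c:smooth} and~\ref{c:snr} hold with $\eta=1/9$, $\gamma=1$ and $A=9n$. For large $n$, with probability at least $0.99$ the lasso has error at least $1/2$ for every penalty. Theorem~\ref{th:main} gives error $n^{-1+o(1)}$ for RAFT with the same probability.

\section{Discussion}\label{sec:dis}

Our results show that, at polynomial signal-to-noise ratios, a polynomial loss in sparse prediction requires finely tuned coefficients as well as a badly conditioned design. They concern prediction and model size. The coefficients themselves are not identifiable for an arbitrary design.

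The guarantee has limits. The tuning needs bounds on $s$, $\eta$, $\gamma$ and $A$, and the operation count assumes exact arithmetic. The factor $\Omega$ is large at moderate dimensions, and we have not studied practical tuning. The bound in Theorem~\ref{th:main} grows like $1/\delta$, so it does not give a polynomially small failure probability at no cost.

We do not know whether a polylogarithmic factor is possible with one response, or whether the dependence on $A$ can be removed. It would also be useful to extend the method to generalized linear models.

\appendix
\section{Proofs}

If the rounds are skipped, then $\bQ_T\bX=\mathbf 0$ and \eqref{eq:span} is trivial, so we assume that they are run. Let $T_t$ be the selected set at the start of round $t$. Thus step 3 of round $t$ uses $T_{t+1}$. For $1\le t\le N+1$, define
\[
a_{jt}=\|\bQ_{T_t}\bX_j\|,\qquad H_t=\sum_{j\in S}h_ja_{jt},
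\]
and let $f_{jt}$ be the number of times $j$ is flagged before round $t$. The distance $a_{jt}$ is nonincreasing in $t$. In both schedules $N\le C\ell^2$ and $\rho_t\ge\rho_*$ for $t\le N$.

We use standard Gaussian bounds \citep[see][]{vershynin}. Let $u\ge1$, let $\mathbf g$ be any Gaussian vector, and let $\bF\in\R^{d\times q}$ have independent $N(\mathbf 0,\bSig)$ rows. Each of the following inequalities holds with probability at least $1-e^{-u}$:
\begin{gather}
\|\mathbf g\|^2\le Cu\,\E\|\mathbf g\|^2,\label{eq:g1}\\
\|\bF\|_F\le\sqrt{d\tr\bSig}+\sqrt{2u\|\bSig\|},\qquad \|\bF\|\le\|\bSig\|^{1/2}(\sqrt d+\sqrt q+\sqrt{2u}),\label{eq:g2}\\
\bF\bF\tp\succeq\tfrac14(\tr\bSig)\bI_d\quad\text{provided that }\tr\bSig\ge C(d+u)\|\bSig\|.\label{eq:g3}
\end{gather}
There are at most $p^d$ nonempty sets of at most $d$ predictors. Hence if $\bF$ has $n$ such rows and $T$ is fixed, \eqref{eq:g2} and a union bound give, with probability at least $1-e^{-u}$,
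\begin{equation}\label{eq:g4}
\begin{split}
\max_{|J|\le d}\|(\bPi_{T\cup J}-\bPi_T)\bF\|_F^2&\le C(d\ell+u)\tr\bSig,\\
\max_{|J|\le d}\|\bPi_J\bF\|^2&\le C(q+d\ell+u)\|\bSig\| .
\end{split}
\end{equation}

\subsection{Random and greedy selection}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Draw $j_1,\dots,j_D$ independently from $\mu$, and put $J_i=T\cup\{j_1,\dots,j_i\}$. Since $j_{i+1}$ is independent of $J_i$, the left side equals
\[
\frac1D\,\E\sum_{i=0}^{D-1}\{\by\tp\be_{j_{i+1}}(J_i)\}^2 .
\]
The nonzero vectors among the $\be_{j_{i+1}}(J_i)$ form an orthonormal basis of the range of $\bPi_{J_D}-\bPi_T$. So the sum equals $\|(\bPi_{J_D}-\bPi_T)\by\|^2$.
\end{proof}

The next lemma is a form of the greedy approximation bound of \citet{bcdd}.

\begin{lemma}\label{lem:greedy}
Let $\bZ=\bX\bB+\bF$, where the rows $\bb_j$ of $\bB$ vanish outside $S$ and $\bF$ is arbitrary. Put $T'=\FS(T,\bZ,k)$ and $L=\sum_j\|\bb_j\|\,\|\bQ_T\bX_j\|$. Then
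\[
\|\bQ_{T'}\bX\bB\|_F\le2L/\sqrt k+2\|(\bPi_{T'\cup S}-\bPi_T)\bF\|_F .
\]
\end{lemma}

\begin{proof}
Let $J_i$ be the set after $i$ steps, $\bZ_i=\bQ_{J_i}\bZ$, and $\Delta_i=\|\bZ_i\|_F^2-\|\bQ_T\bF\|_F^2$. The sequence $\Delta_i$ is nonincreasing, and the largest score at $J_i$ is $(\Delta_i-\Delta_{i+1})^{1/2}$. Since $\bQ_T\bZ_i=\bZ_i$,
\[
\frac{\Delta_i}2\le\|\bZ_i\|_F^2-\langle\bZ_i,\bQ_T\bF\rangle=\langle\bZ_i,\bX\bB\rangle
=\sum_j\|\bQ_{J_i}\bX_j\|\,\be_j(J_i)\tp\bZ\bb_j\le L(\Delta_i-\Delta_{i+1})^{1/2}.
\]
If $\Delta_k>0$, then for each $i<k$ we get $\Delta_{i+1}^{-1}-\Delta_i^{-1}\ge(\Delta_i-\Delta_{i+1})/\Delta_i^2\ge1/(4L^2)$. In every case, therefore, $\Delta_k\le4L^2/k$.

Put $v=\|\bQ_{T'}\bX\bB\|_F$, $v_1=\|(\bPi_{T'}-\bPi_T)\bF\|_F$ and $v_2=\|(\bPi_{T'\cup S}-\bPi_{T'})\bF\|_F$. The columns of $\bQ_{T'}\bX\bB$ lie in the range of $\bPi_{T'\cup S}-\bPi_{T'}$, so expanding the square gives $\Delta_k\ge v^2-2vv_2-v_1^2$. Hence $(v-v_2)^2\le4L^2/k+v_1^2+v_2^2$. The claim follows because $v_1^2+v_2^2=\|(\bPi_{T'\cup S}-\bPi_T)\bF\|_F^2$.
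\end{proof}

\subsection{No predictor is flagged often}

\begin{lemma}\label{lem:weights}
Under either schedule, the following hold together with probability at least $1-\delta/4$.
\begin{itemize}
\item[(a)] $\|\bc_j\|\le C\sqrt\ell\,h_j$ for all $j\in S$.
\item[(b)] For every $t\le N$: if $H_i\le k\rho_i$ for all $i\le t$, then $f_{j,t+1}\le m$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $u$ to be a large constant multiple of $\ell$. Apply \eqref{eq:g1} to $\bc_j$, to $\bc_j\tp\bw_t$ given $\bc_j$, and to $\bSig^{1/2}\bw_t$. Apply \eqref{eq:g4} to $\bE\bw_t$ given $\bw_t$. With probability at least $1-\delta/16$ we obtain (a) and, for all $j\in S$ and $t\le N$,
\begin{equation}\label{eq:good}
|\bc_j\tp\bw_t|\le C\ell h_j,\qquad \max_{|J|\le4ND}\|\bPi_J\bE\bw_t\|^2\le CND\ell^2\nu^2 .
\end{equation}
Condition on values of $\bC^*$, $\bE$ and the probes with these properties. Since $\bze_t$ is independent of $T_t$, \eqref{eq:g4} shows that with probability at least $1-\delta/16$, for all $t$,
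\begin{equation}\label{eq:zeta}
\max_{|J|\le2k}\|(\bPi_{T_t\cup J}-\bPi_{T_t})\bze_t\|^2\le Ck\ell .
\end{equation}
Let $I_t$ be the indicator that $H_i\le k\rho_i$ and \eqref{eq:zeta} hold in every round $i\le t$, with $I_0=1$. It is determined before step 2 of round $t$.

Suppose that $I_t=1$, and let $T'$ be the set after step 1. Apply Lemma~\ref{lem:greedy} with $\bB=\bC^*\bw_t$ and $\bF=\bE\bw_t+\rho_t\bze_t$. Here $L\le C\ell H_t\le C\ell k\rho_t$, so
\[
\|\bQ_{T'}\bX\bC^*\bw_t\|^2\le C\ell^2(k\rho_t^2+ND\nu^2).
\]
By \eqref{eq:good}, a bound of the same form holds for $\max_{|J|\le D}\|(\bPi_{T'\cup J}-\bPi_{T'})\bY\bw_t\|^2$.

A predictor $j$ flagged in round $t$ satisfies
\[
|\be_j(T_{t+1})\tp\bY\bw_t|>\frac{\theta\rho_t}{2K}\qquad\text{or}\qquad|\be_j(T_{t+1})\tp\bze_t'|>\frac\theta2 .
\]
Use Proposition~\ref{prop:sample} and Markov's inequality for the first event, and the Gaussian tail for the second. Given the history before step 2, the expected $\mu$-mass of the flagged predictors is at most
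\[
CK^2\ell^2\Big(\frac kD+\frac{N\nu^2}{\rho_*^2}\Big)+2e^{-\theta^2/8}\le\frac{C(c_0^{-1}+c_0^{-2})}{NR}+\frac1{2NR}\le\frac1{NR}.
\]
The constant $C$ does not depend on $c_0$, and the last inequality holds for $c_0$ large.

Let $W_t$ be the total weight after round $t$, so that $W_0=p$. We have shown that $W_tI_t(1+1/N)^{-t}$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/8$ we have $W_tI_t\le8ep/\delta\le e^{2\ell}$ for all $t$. Since $R^{f_{j,t+1}}\le W_t$, this gives (b).
\end{proof}

\subsection{A distant active predictor is flagged often}

The next lemma allows one response to be reused in every round. We put $\rho_{N+1}=\rho_N/K$.

\begin{lemma}\label{lem:reuse}
Use Schedule I with a fixed probe $\bw$, and fix $j$. Suppose that $\bY\bw=\beta\bX_j+\by_0$, where $\by_0$ is deterministic and $\beta$ is Gaussian with arbitrary mean and variance $\tau^2>0$. If $\tau\|\bX_j\|\le\rho_1$, then
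\[
\E\big(\tau a_{jt}K^{-f_{jt}}\big)\le(3\theta)^t\rho_t\qquad(1\le t\le N+1).
\]
\end{lemma}

\begin{proof}
Put $b_t=\tau^2a_{jt}^2/\rho_t^2$, and define $\Lambda_1=1+b_1\le2$ and $\Lambda_{t+1}=\Lambda_t+2b_{t+1}$. Then $b_t\le\Lambda_t$. Also $b_{t+1}\le K^2b_t$, and hence
\begin{equation}\label{eq:jump}
\Lambda_{t+1}\le3K^2\Lambda_t .
\end{equation}

In round $t$, step 1 uses the data only through $\bQ_{T_t}\bz_t$, and step 3 only through $\bQ_{T_{t+1}}\bz_t'$. Step 2 uses only the weights and independent randomness. Let $\mathcal F_t$ be generated by all of these projected vectors and all the draws made before step 3 of round $t$. Then $T_{t+1}$, $\Lambda_{t+1}$ and $f_{jt}$ are $\mathcal F_t$-measurable.

Each projected vector has the form $\beta\bQ_T\bX_j+\bQ_T\by_0+\rho\bQ_T\bze$, where $T$ is determined by the earlier history and $\bze$ is fresh. As a function of $\beta$, its likelihood is Gaussian with precision $\|\bQ_T\bX_j\|^2/\rho^2$. This precision is $b_t/\tau^2$ in step 1 of round $t$. In step 3 it is $b_{t+1}/\tau^2$, because $\rho_t/K=\rho_{t+1}$. By Bayes' rule, applied to one observation at a time, the law of $\beta$ given $\mathcal F_t$ is Gaussian with variance $\tau^2/\Lambda_t$.

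If $a_{j,t+1}>0$, it follows that $\be_j(T_{t+1})\tp\bz_t'/\rho_{t+1}$ is Gaussian given $\mathcal F_t$, with variance
\[
1+b_{t+1}/\Lambda_t\ge\Lambda_{t+1}/(2\Lambda_t).
\]
Whatever its mean, the bound on its density gives
\[
\Pr(j\text{ is not flagged in round }t\mid\mathcal F_t)\le\theta(2\Lambda_t/\Lambda_{t+1})^{1/2}.
\]
If $a_{j,t+1}=0$, this holds because the right side exceeds one. Use this bound when $j$ is not flagged, and \eqref{eq:jump} when it is. We obtain
\[
\E\big(\Lambda_{t+1}^{1/2}K^{-f_{j,t+1}}\mid\mathcal F_t\big)\le(\sqrt2\,\theta+\sqrt3)\,\Lambda_t^{1/2}K^{-f_{jt}}\le3\theta\,\Lambda_t^{1/2}K^{-f_{jt}},
\]
since $\theta\ge3$. Thus $\E(\Lambda_t^{1/2}K^{-f_{jt}})\le(3\theta)^t$. Finally, $\tau a_{jt}\le\rho_t\Lambda_t^{1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:span}}

By Lemma~\ref{lem:weights}(a), it suffices to prove $H_{N+1}\le k\rho_*$. We do so on the intersection of the event of that lemma with an event of probability at least $1-\delta/2$.

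\paragraph{Schedule I.} Put $\tau_j^2=\bw\tp\bPsi_j\bw$ and $\xi_j=\tau_j/(\tr\bPsi_j)^{1/2}$. Let $\lambda_i$ be the eigenvalues of $\bPsi_j/\tr\bPsi_j$, which sum to one. For $x>0$,
\[
\Pr(\xi_j\le x)\le e^{1/2}\,\E e^{-\xi_j^2/(2x^2)}=e^{1/2}\prod_i(1+\lambda_i/x^2)^{-1/2}\le e^{1/2}(1+x^{-2})^{-1/2}\le2x .
\]
Together with \eqref{eq:g1}, this shows that the event
\[
\mathcal W=\{e^{-3\ell}\le\xi_j\le C\sqrt\ell\ \text{ for all }j\in S\}
\]
has probability at least $1-\delta/4$. Integrating the same tail bound gives $\E(\mathbf 1_{\mathcal W}/\xi_j)\le1+6\ell\le7\ell$. By Condition~\ref{c:smooth}, $h_j/\tau_j\le1/(\eta\xi_j)$.

On $\mathcal W$ we have $\tau_j\|\bX_j\|\le C\sqrt\ell A\gamma\le\rho_1$, because $\rho_1\ge e^\ell\rho_*\ge c_0\ell A\gamma$ and $c_0$ is large. So Lemma~\ref{lem:reuse} applies with $\beta=\bc_j\tp\bw$, conditionally on $\bw$, $\bE$ and the other rows of $\bC^*$. For
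\[
\Xi=\sum_{t=1}^{N+1}\rho_t^{-1}\sum_{j\in S}h_ja_{jt}K^{-f_{jt}}
\]
it gives
\begin{equation}\label{eq:xi}
\E(\mathbf 1_{\mathcal W}\,\Xi)\le\frac{7\ell s}{\eta}\sum_{t=1}^{N+1}(3\theta)^t\le\frac{14(3\theta)^{N+1}\ell s}{\eta}.
\end{equation}
By Markov's inequality and the choice of $k$, we have $K^m\Xi\le k$ with probability at least $1-\delta/2$.

We now show by induction that $H_t\le k\rho_t$ for all $t\le N+1$. Suppose that this holds for all earlier rounds. Then $f_{jt}\le m$ for all $j$, by Lemma~\ref{lem:weights}(b) if $t>1$ and trivially if $t=1$. Hence $H_t\le K^m\Xi\rho_t\le k\rho_t$. The case $t=N+1$ gives the claim.

\paragraph{Schedule II.} Now put $\tau_j^2=\tr\bPsi_j/4$, so that $\tau_j\le h_j\le2\tau_j/\eta$. Let $\mathbf W=[\bw_1,\dots,\bw_N]$. Apply \eqref{eq:g3} to $\mathbf W\tp\bPsi_j^{1/2}$ with $u=3\ell$. By Condition~\ref{c:rank}, with probability at least $1-\delta/4$,
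\[
\mathbf W\tp\bPsi_j\mathbf W\succeq\tau_j^2\bI_N\qquad\text{for all }j\in S.
\]
Fix such a $\mathbf W$ and an index $j\in S$. On an enlarged probability space we can write $\bc_j\tp\bw_t=o_t+\tau_jg_t$, where $g_1,\dots,g_N$ are independent standard normal variables, independent of $(o_t)$. Condition also on $(o_t)$, on $\bE$ and on the other rows. Then the rounds before $t$ do not involve $g_t$.

Call round $t$ \emph{critical} for $j$ if $\tau_ja_{jt}\le2\rho_t$ and $\tau_ja_{j,t+1}>\rho_t$. This is determined before step 3. At that moment, by the argument in Lemma~\ref{lem:reuse}, $g_t$ is conditionally Gaussian with variance $(1+\tau_j^2a_{jt}^2/\rho_t^2)^{-1}$. In a critical round this variance is at least $1/5$. So $K\be_j(T_{t+1})\tp\bz_t'/\rho_t$ is conditionally Gaussian with variance at least $K^2/5=5\theta^2$, and $j$ is flagged with conditional probability at least $1-5^{-1/2}>1/2$.

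Thus in every round, with conditional probability at least $1/2$, either the round is not critical or $j$ is flagged. By the Azuma--Hoeffding inequality, more than $n_0/4$ rounds of a given phase have this property, except with probability $e^{-n_0/8}\le e^{-4\ell}$. The failure probability over all $j\in S$ and all phases is at most $p\lceil2\ell\rceil e^{-4\ell}\le\delta/4$.

We show by induction that a phase with noise level $\rho$ starts with $\tau_j\|\bQ_T\bX_j\|\le2\rho$ and ends with $\tau_j\|\bQ_T\bX_j\|\le\rho$, for all $j\in S$. The first phase starts in this way because $\tau_j\|\bX_j\|\le A\gamma\le2^{2\ell}\rho_*\le2\rho_1$. The end of one phase gives the start of the next. The starting bound implies $H_t\le4s\rho/\eta\le k\rho_t$ throughout the phase, as in all earlier phases. By Lemma~\ref{lem:weights}(b), no predictor has been flagged more than $m=2\ell\le n_0/4$ times when the phase ends. So for each $j\in S$ some round $t$ of the phase is not critical, which means that $\tau_ja_{j,t+1}\le\rho$. This completes the induction. After the last phase, $H_{N+1}\le2s\rho_*/\eta\le k\rho_*$. \qed

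\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:poly}}

Let $L$ be the left side of \eqref{eq:span}. On the event of Proposition~\ref{prop:span}, the choices in \eqref{eq:par} give
\begin{equation}\label{eq:L}
L^2/k\le C\ell k\rho_*^2\le C\ell ND\nu^2 .
\end{equation}
Let $T$ be the final set. Since $\bX\hC=\bPi_T\bY$, Lemma~\ref{lem:greedy} yields
\[
\|\bX(\hC-\bC^*)\|_F\le\|\bQ_T\bX\bC^*\|_F+\|\bPi_T\bE\|_F\le2L/\sqrt k+3\|\bPi_{T\cup S}\bE\|_F .
\]
By \eqref{eq:g4}, $\|\bPi_{T\cup S}\bE\|_F^2\le C\ell ND\nu^2$ with probability at least $1-\delta/4$. Recall that $\nu^2=q\gamma^2$ and $|T|\le3ND$. All the conclusions therefore hold for any $\Omega$ such that $\Omega s\ge C\ell ND$, and it suffices that
\[
\Omega\ge CN^2K^2R\ell^3k/s .
\]

In Schedule I, $K\le R=e^G$ and $K^m=e^{2G}$. Since $G^3=\ell^2\log\ell$, we have $N\le2+G/\log\ell$. Also $\theta^2\le C\ell$, so $(3\theta)^{N+1}\le e^{CG}$. Thus $\Omega=e^{CG}/(\eta\delta)$ suffices.

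In Schedule II, $N\le C\ell^2$, $K^2\le C\log\ell$, $R=e$ and $k\le5s/\eta$. Thus $\Omega=C\ell^8/\eta$ suffices. \qed

\subsection{Proof of Theorem~\ref{th:rank}}

The probes $\hM\bw_t$ depend on $\bC^*$, so Proposition~\ref{prop:span} does not apply to them directly. We show that they are close in total variation to probes that are independent of the data.

Let $\bP$ project onto the subspace in Condition~\ref{c:factor}, and put $\bM=\bP+\epsilon(\bI-\bP)$. Running the rounds with the ideal probes $\bM\bw_t$ is the same as running them with probes $\bw_t$ on
\[
\bY\bM=\bX\bC^*+\bE\bM .
\]
The noise covariance $\bM\bSig\bM$ has norm at most $\gamma^2$ and trace at most $\gamma^2(r+q\epsilon^2)=\nu^2$. So with the ideal probes, \eqref{eq:span} holds with probability at least $1-3\delta/4$.

Note that $n\ge\ell$ and $\alpha\le1/2$. By \eqref{eq:g2}, \eqref{eq:g4} and Condition~\ref{c:factor}, with probability at least $1-9\delta/8$ the $r$th singular value of $\bX\bC^*$ is at least $\gamma\sqrt{nq}/c_\gamma$ and
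\[
\|\bE\|\le4\gamma\sqrt{n+q},\qquad\max_{|J|\le4ND}\|\bPi_J\bE\|^2\le C\gamma^2(q+\ell ND).
\]
Work on this event. Since $\bX\bC^*$ has rank $r$, we have $\|\bY(\bI-\hP)\|\le\|\bE\|$, and so $\|\bX\bC^*(\bI-\hP)\|\le2\|\bE\|$. The row space of $\bX\bC^*$ is the range of $\bP$. Hence
\begin{equation}\label{eq:angle}
\|\bP(\bI-\hP)\|\le\alpha\le1/2 .
\end{equation}
The matrices $\hM$ and $\bM$ have the same determinant. Given the data, the Kullback--Leibler divergence of $N(\mathbf 0,\hM^2)$ from $N(\mathbf 0,\bM^2)$ is therefore
\[
\tfrac12\{\tr(\bM^{-2}\hM^2)-q\}=\tfrac12(\epsilon^{-1}-\epsilon)^2\|\bP(\bI-\hP)\|_F^2 .
\]
This is zero if $\epsilon=1$, and is otherwise at most $r\alpha^2/(2\epsilon^2)=\delta^2/(32N)$. There are at most $N$ independent probes. By Pinsker's inequality, the actual and ideal probes are within $\delta/8$ in total variation, given the data. So with probability at least $1-(3/4+9/8+1/8)\delta=1-2\delta$, the event above holds and the actual run satisfies \eqref{eq:span}, and hence \eqref{eq:L}.

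Let $T$ be the final set. The rows of $\bQ_T\bX\bC^*$ lie in the range of $\bP$. By \eqref{eq:angle}, and by Lemma~\ref{lem:greedy} with $\bB=\bC^*\hP$ and $\bF=\bE\hP$,
\[
\|\bQ_T\bX\bC^*\|_F\le2\|\bQ_T\bX\bC^*\hP\|_F\le4L/\sqrt k+4\sqrt r\,\|\bPi_{T\cup S}\bE\| .
\]
The matrix $\bX\hC-\bPi_T\bX\bC^*$ has rank at most $2r$ and operator norm at most $2\|\bPi_T\bE\|$. Using $r\gamma^2\le\nu^2$, we conclude that
\[
\|\bX(\hC-\bC^*)\|_F^2\le C\gamma^2rq+C\ell ND\nu^2\le C\gamma^2rq+C\Omega s\nu^2 .
\]
Since $N\le C\ell^2$, we have $\nu^2\le C\gamma^2r\,c_\gamma^2\ell^2\delta^{-2}(1+q/n)$. So $\Omega s\nu^2\le C\gamma^2r\,\Omega's(1+q/n)\le C\gamma^2r(\Omega's+q)$, where the last step uses $n\ge\Omega's$. Dividing by $nq$ gives the bound. The fit $\hC$ can be taken of rank at most $r$ by supporting it on a linearly independent subset of $T$ with the same span. \qed

\subsection{Proof of Corollaries~\ref{cor:random} and~\ref{cor:density}}

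For Corollary~\ref{cor:random}, apply the bounds on the extreme singular values of a Gaussian matrix to each support of size at most $2\Omega s$. Since $n\ge C\ell\,\Omega s$, with probability at least $1-\delta$ we have
\[
\tfrac12\bb\tp\bGam\bb\le\|\bX\bb\|^2/n\le2\bb\tp\bGam\bb\qquad\text{for all $\bb$ with at most $2\Omega s$ nonzero entries}.
\]
On this event Condition~\ref{c:snr} holds for $\bX$. Apply the theorem conditionally on $\bX$, and then apply the lower inequality to each column of $\hC-\bC^*$.

For Corollary~\ref{cor:density}, the distribution of the coefficients enters Lemma~\ref{lem:weights} only through (a) and the first bound in \eqref{eq:good}. Both now hold surely. The conditional density of $c_j$ is at most $5/\eta$ times the $N(0,h_j^2)$ density, because it vanishes outside $[-h_j,h_j]$ and $\sqrt{2\pi e}<5$. Condition on $\bE$ and the other coefficients, and apply Lemma~\ref{lem:reuse} under this Gaussian law with $\tau=h_j$. Changing measure gives
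\[
\E(h_ja_{jt}K^{-f_{jt}})\le5\eta^{-1}(3\theta)^t\rho_t .
\]
So \eqref{eq:xi} holds without the indicator, and the rest of the proof of Theorem~\ref{th:main} is unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:lasso}}

Let $\bb$ minimize $\frac12\|\bY-\bX\bb\|^2+\lambda\|\bb\|_1$. Write $\widehat\by=\bX\bb$ and $\bz=\bY-\widehat\by$. Optimality gives $|\bX_j\tp\bz|\le\lambda$ for all $j$, and $\bX_j\tp\bz=\lambda$ whenever $b_j>0$. If $z_i=0$ for all $i\ge3$, the squared error is at least $\sum_{i\ge3}E_i^2$, as required.

Otherwise, the constraints for the pair of columns indexed by some $i$ with $z_i\ne0$ give
\begin{equation}\label{eq:kkt}
\tfrac23|z_1+z_2|<\lambda .
\end{equation}
The two inner products of $\bz$ with any pair average to $\frac23(z_1+z_2)$. So the coefficients $b_{i+},b_{i-}$ of a pair cannot both be positive, and $b_{i+}+b_{i-}\le|b_{i+}-b_{i-}|=3|\widehat y_i|$.

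Suppose that the squared error is at most $n$. Then $\sum_{i\ge3}|\widehat y_i|\le n$, so the pairs contribute at most $2n$ to each of $\widehat y_1$ and $\widehat y_2$. Both of these are at least $4n-\sqrt n>2n$. Hence $b_1,b_2>0$ and $z_1=z_2=\lambda$, which contradicts \eqref{eq:kkt}. \qed

\end{document}
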